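# Optimal Estimation of Nondegenerate Mixtures of Offset-Normal Shape Factor Analyzers with Many Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of offset-normal shape factor analyzers (MOSFA) are used to cluster planar shapes recorded at many landmarks. Huang, Styner and Zhu (2015) obtained the rate $(p_n/n)^{1/2}$ for some local maximizer of the penalized likelihood when the number of parameters satisfies $p_n^4/n\to0$. We prove a finite-sample bound of the same order for every global maximizer of the constrained likelihood. A matching lower bound shows that $p_n/n\to0$ is necessary and sufficient for uniform consistency. The numbers of clusters and factors are fixed, and we impose explicit boundedness, covariate, separation, loading and noncircularity conditions. The loss removes the invariances of shape and discounts loadings along scaling and rotation directions. The constants are uniform over signal-to-noise ratios from one to exponentially large in the dimension, with this ratio specified up to a constant factor. The rate also holds for any nonnegative penalty whose value at the truth is $O_p(p_n)$. With a bounded signal-to-noise ratio, an anisotropic landmark and a scale normalization, it holds in Euclidean distance, up to symmetry, for the original penalty with bounded weights and tuning parameters of order $\sqrt n$.

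**Keywords:** Factor analysis; Hellinger distance; Minimax rate; Offset-normal shape distribution; Shape clustering

## 1 Introduction

In medical imaging, the outline of a structure is often recorded at many landmarks, and subjects are compared after position, size and orientation have been discarded. Huang, Styner and Zhu (2015), hereafter HSZ, introduced MOSFA to cluster such data. Their main statistical result, Theorem 2, concerns a model with $p_n$ parameters and tuning parameters of order $\sqrt n$. It asserts that, if $p_n^4/n\to0$, some local maximizer of the penalized likelihood lies within $O_p\{(p_n/n)^{1/2}\}$ of the truth. It does not say which maximizer this is, and its dimension condition is severe when the landmarks are numerous.

A sharp theory has to overcome four difficulties. First, shape distributions are invariant under rotation and scaling, and their Fisher information can have further null directions. Second, the signal-to-noise ratio normally grows with the number of landmarks, so a bound must hold uniformly as the distribution concentrates. Third, a global maximizer may contain a component far from every true cluster. Fourth, the usual bracketing bounds for likelihood estimators lose logarithmic factors.

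The offset-normal distribution is due to Dryden and Mardia (1991), and Kume and Welling (2010) developed likelihood computation for it and its mixtures. We know of no later improvement of the HSZ theorem. The closest result for shapes is that of Chen et al. (2026). For a different model, mixtures of geodesic factor analyzers, they bound the Hellinger error of maximum likelihood by a multiple of $(p_n/n)^{1/2}\log n$. For fully observed Gaussian mixtures, Doss et al. (2023) and Bui (2026) obtain sharp high-dimensional rates with a known and an unknown common covariance, respectively. They need no separation, but their optimal estimators are not likelihood maximizers. Dou, Fan and Zhou (2022) treat a single high-dimensional signal observed under latent rotations. None of these results gives parameter rates when covariances differ between clusters and both scale and orientation are unobserved.

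This paper determines the minimax rate for nondegenerate MOSFA models and shows that global likelihood maximization attains it. We first bound the parameter error by the Hellinger distance, with a constant free of the dimension and the signal-to-noise ratio. This replaces the assumption on Fisher information made in the general theory of Fan and Peng (2004). We then prove a likelihood inequality that holds over the whole constrained parameter space and has no logarithmic factor.

Section 2 gives the model and the results. Section 3 examines the conditions through two examples, and Section 4 discusses limitations. All proofs are in the supplementary document that follows the references.

## 2 Methodology

### 2.1 Offset-normal shape distribution

After translation is removed, $k$ planar landmarks give a vector $X\in\mathbb C^{k-1}=\mathbb R^p$, where $p=2k-2$. Write $\langle x,y\rangle=\operatorname{Re}(x^*y)$. Matrices are real, complex scalars act as real matrices, and $J$ is multiplication by $i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

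The shape $[X]$ is the complex line through $X$, and Bookstein's variables are coordinates for this line. For $\eta=(\mu,\Sigma)$, let $P_\eta$ be the law of $[X]$ when $X\sim N(\mu,\Sigma)$, and let $f_\eta$ be its density. For a nonzero complex number $c$, put

$$c\cdot\Sigma=c\Sigma c^T,\qquad c\cdot\eta=(c\mu,c\cdot\Sigma).$$

Then $P_{c\cdot\eta}=P_\eta$.

### 2.2 Mixtures of offset-normal shape factor analyzers

We observe independent copies $(z_i,u_i)$, $i\le n$, of a covariate $z\in\mathbb R^d$ and a shape $u=[X]$. Given $z$, cluster $m\le M$ has probability $\pi_m(z)\propto\exp(z^T\beta_m)$, with $\beta_M=0$. In that cluster,

$$X=\mu_m+\Lambda_mb+e,\qquad b\sim N(0,I_q),\quad e\sim N(0,\Omega),$$

where $b$ and $e$ are independent and $\Omega$ is diagonal. With $\Sigma_m=\Lambda_m\Lambda_m^T+\Omega$, the conditional density and the likelihood are

$$g_\theta(u\mid z)=\sum_m\pi_m(z)f_{(\mu_m,\Sigma_m)}(u),\qquad L(\theta)=\prod_i g_\theta(u_i\mid z_i).$$

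The number of parameters is $p_n=(M-1)d+Mp(q+1)+p$. HSZ maximize $\log L-\mathrm{Pen}$, where

$$\mathrm{Pen}(\theta)=\lambda_1\sum_{j,m,l}\kappa^{(j)}_{m,l}|\mu_{mj}-\mu_{lj}|+\lambda_2\sum_{m,j}\|\Lambda_{mj}\|. \tag{1}$$

Here $\Lambda_{mj}$ is a row of $\Lambda_m$, and the nonnegative weights may depend on the data. Shrinking all components by a common real factor preserves $L$ and reduces any positive value of (1). A constraint on scale is therefore necessary, even for local maximization.

### 2.3 Parameter space and loss

Fix $M\ge2$, $q\ge1$ and $K\ge2$. Generic positive constants $c,C$ depend only on these three numbers. We assume throughout that every unit vector $v$ satisfies

$$\mathbb E\exp\{(v^Tz)^2/K^2\}\le2,\qquad \mathbb E(v^Tz)^2\ge1/K. \tag{2}$$

Let $1\le\rho\le e^p$ be the signal-to-noise ratio. A constant ratio at each landmark corresponds to $\rho\asymp\sqrt p$. We maximize over the compact set $\Theta$ defined by the following condition.

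**(C1)** For all $m,l$, we have $K^{-1}I\preceq\Omega\preceq KI$, $\|\Lambda_m\|\le K$, $\rho/K\le\|\mu_m\|\le K\rho$ and $\|\beta_m-\beta_l\|\le K$.

The true parameter belongs to the subset $\Theta_{\rm reg}$ on which three more conditions hold for every $m$.

**(C2)** $\operatorname{dist}(\mu_m,\mathbb C\mu_l)\ge1/K$ for $l\ne m$.

**(C3)** After deletion of the rows of any set of at most $2q+4$ landmarks, the matrix $(\mu_m/\|\mu_m\|,\,J\mu_m/\|\mu_m\|,\,\Lambda_m)$ has $(q+2)$th singular value at least $1/K$.

**(C4)** Some unit vector $a_m\perp\mathbb C\mu_m$ satisfies $\langle a_m,\Sigma_ma_m\rangle-\langle Ja_m,\Sigma_mJa_m\rangle\ge1/K$.

Condition (C2) allows clusters to overlap substantially. Condition (C3) is a quantitative row-deletion condition in the manner of Anderson and Rubin (1956), and it allows sparse loadings. Condition (C4) says that the covariance tangent to shape space is not circular. None of these three conditions is imposed on the estimator.

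We write the entries of the truth $\theta_0$ without primes and those of a competitor $\theta'$ with primes. Let $\Pi_m$ project onto $(\mathbb C\mu_m)^\perp$, and put

$$D_m=\Pi_m+\|\mu_m\|^{-1}(I-\Pi_m).$$

The loss $\mathcal L(\theta',\theta_0)$ is the minimum, over relabelings of $\theta'$, of

$$\begin{aligned}
&\max_{m,l}\|(\beta'_m-\beta'_l)-(\beta_m-\beta_l)\|+\inf_{c_0}\|c_0\cdot\Omega'-\Omega\|_F\\
&+\sum_m\inf_{c_m,R_m}\Big\{\|c_m\mu'_m-\mu_m\|+\|D_m(c_m\Lambda'_mR_m-\Lambda_m)\|_F+\|c_m\cdot\Omega'-\Omega\|\Big\}.
\end{aligned}$$

Here $c_0,\dots,c_M$ are nonzero complex numbers and the $R_m$ are orthogonal. The matrix $D_m$ discounts only the $2q$ loading coordinates that rescale or rotate the mean configuration.

### 2.4 Asymptotic Properties

Let

$$h^2(\theta',\theta_0)=\mathbb E_z\int(\sqrt{g_{\theta'}}-\sqrt{g_{\theta_0}})^2.$$

All results assume (2) and $1\le\rho\le e^p$. We begin with identifiability.

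**Theorem 1 (Quantitative Identifiability).** *For all $\theta_0\in\Theta_{\rm reg}$ and $\theta'\in\Theta$,*

$$\min\{1,\mathcal L(\theta',\theta_0)\}\le C\,h(\theta',\theta_0).$$

The main result controls the likelihood on all of $\Theta$.

**Theorem 2 (Global Consistency).** *Let $\theta_0\in\Theta_{\rm reg}$, $n\ge1$ and $t>0$. With probability at least $1-e^{-t}$,*

$$\log\frac{L(\theta')}{L(\theta_0)}\le-cn\,h^2(\theta',\theta_0)+C(p_n+t)\qquad\text{for all }\theta'\in\Theta. \tag{3}$$

*On this event, for any nonnegative and possibly data-dependent penalty, every global maximizer $\hat\theta$ of $\log L-\mathrm{Pen}$ over $\Theta$ satisfies*

$$h^2(\hat\theta,\theta_0)+\min\{1,\mathcal L^2(\hat\theta,\theta_0)\}\le C\,\frac{p_n+t+\mathrm{Pen}(\theta_0)}{n}. \tag{4}$$

Inequality (3) also handles the larger tuning parameters allowed by HSZ. Let $\Theta_1=\{\theta\in\Theta:\operatorname{tr}\Omega=p\}$. Let $\mathcal O_0$ be the orbit of $\theta_0$ under $\Lambda_m\mapsto\Lambda_mR_m$. Let $\mathcal O$ be the larger orbit that also allows relabeling, sign changes of individual means, and multiplication of all components by $i$. The likelihood is constant on $\mathcal O$.

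**Corollary 1 (Euclidean Rate).** *Let $\theta_0\in\Theta_{\rm reg}\cap\Theta_1$, and suppose that the two entries of $\Omega$ at some landmark differ by at least $1/K$. Use penalty (1), and consider either of the following cases.*

*(a) $\hat\theta$ is a global maximizer over $\Theta_1$, and $p\bar\kappa^2$ is the sum of all squared weights.*

*(b) $\hat\theta$ is a maximizer over the points of $\Theta_1$ within a sufficiently small fixed distance of $\mathcal O_0$, and $p\bar\kappa^2$ is the sum of the squared weights on the nonzero true contrasts.*

*Then, with probability at least $1-e^{-t}$,*

$$\min\{1,\operatorname{dist}(\hat\theta,\mathcal O)\}\le C\rho\sqrt{\frac{p_n+t}{n}}+C\rho^2\frac{\sqrt p\,(\lambda_1\bar\kappa+\lambda_2)}{n}.$$

Suppose that $\rho=O(1)$, $\bar\kappa=O_p(1)$, $\lambda_j=O(\sqrt n)$ and $p_n/n\to0$. The error is then $O_p\{(p_n/n)^{1/2}\}$. In case (b), $\hat\theta$ is a local maximizer on $\Theta_1$ with probability tending to one, and after a rotation of its loadings the same rate holds for $\|\hat\theta-\theta_0\|$. Under our conditions and normalization, this is the conclusion of HSZ with $p_n$ in place of $p_n^4$ in the dimension requirement.

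**Theorem 3 (Minimax Lower Bound).** *Suppose that some parameter satisfies (C1)–(C4) with $K/2$ in place of $K$. Then every $\Theta$-valued estimator $\tilde\theta$ satisfies*

$$\sup_{\theta_0\in\Theta_{\rm reg}}\mathbb P_{\theta_0}\Big[\mathcal L(\tilde\theta,\theta_0)\ge c\min\{1,\sqrt{p_n/n}\}\Big]\ge\frac12.$$

By Theorem 1, the same lower bound holds for $h$. Together with Theorem 2, it shows that uniform consistency over this class is possible exactly when $p_n/n\to0$.

## 3 Examples

**The conditions hold in all large dimensions.** Choose $M+q$ distinct unit Fourier vectors in $\mathbb C^{k-1}$. Use $\rho$ times the first $M$ as means, and the other $q$ as the columns of every $\Lambda_m$. Set $\Omega=I$ and $\beta=0$. Deleting $2q+4$ landmarks changes the Gram matrix in (C3) by $O(1/k)$, and the first loading column verifies (C4). The hypothesis of Theorem 3 therefore holds for $K\ge4$, all large $k$, and every allowed $\rho$.

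**Condition (C4) cannot be omitted from Theorem 1.** Take $q=2$, $\Omega=I$, and a component with $\Lambda=(v,Jv)$, where $0\ne v\perp\mathbb C\mu$. This is compatible with (C1)–(C3). The vector $e^{itb_1}X$ has the same shape for all $t$, and its initial velocity is $b_1J\mu+b_1J(X-\mu)$. The first term changes the loadings in the direction $(J\mu,0)$.

For the second term, let $\phi$ be the density of $w=X-\mu$. Since $\Sigma$ commutes with $J$, its contribution to the derivative of the density is

$$-\operatorname{div}\{\phi\,\langle\Sigma^{-1}v,w\rangle Jw\}=\phi\,\langle\Sigma^{-1}Jv,w\rangle.$$

This is the effect of shifting the mean by $Jv$. Hence the direction $(\dot\mu,\dot\Lambda)=(Jv,(J\mu,0))$ has zero shape score. Along it, $h=o(|t|)$ while $\mathcal L$ is of order $|t|$.

## 4 Conclusion

Under (2) and (C1)–(C4), global likelihood maximization estimates MOSFA at the minimax rate, and the required sample size is proportional to the number of parameters.

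Several questions remain. First, the constants depend on $M$, $q$ and $K$ through a compactness argument, so the theory does not cover merging clusters or loadings of growing norm. Second, the constraint set requires the signal-to-noise ratio up to a constant factor. Third, the bounds do not exploit sparsity. Finally, the results concern maximizers and do not guarantee that the EM algorithm finds one.

## Supplementary Document: Proofs

The notation $O_F(\delta)$ means a matrix of Frobenius norm at most $C\delta$. We use the following standard facts.

- Two laws at Hellinger distance $h$ have total variation distance at most $h$, and every statistic $T$ satisfies
$$|\mathbb E'T-\mathbb ET|\le h\,(2\mathbb E|T|^2+2\mathbb E'|T|^2)^{1/2}. \tag{5}$$
Their affinity $1-h^2/2$ is at most the sum of the square roots of the two error probabilities of any test.

- Let $\xi$ be standard normal, let $A$ be symmetric, and put $Y=\langle v,\xi\rangle+\langle\xi,A\xi\rangle-\operatorname{tr}A$. Then $\|Y\|_{L^4}\le C(\|v\|+\|A\|_F)$. If $\|A\|\le1/4$, then $\log\mathbb Ee^Y\le C(\|v\|^2+\|A\|_F^2)$. If $v=0$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
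$$\mathbb P(|Y|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.$$

- A ball of radius $R$ in a $D$-dimensional normed space has an $\varepsilon$-net with at most $(1+2R/\varepsilon)^D$ points.

### S.1 Algebraic identifiability

Work in $\mathbb C^r$, with $r\ge3$. Call $\eta=(\mu,\Sigma)$ *noncircular* if $\mu\ne0$ and (C4) holds with some positive constant. In unitary coordinates with $\mu\in\mathbb Ce_1$, write $X-\mu=(\xi,Z)\in\mathbb C\times\mathbb C^{r-1}$ and $S=\operatorname{Cov}Z$. Noncircularity says that $S$ does not commute with $J$.

Put $Q(y)=y^*S^{-1}y$, with real and imaginary parts $Q_1$ and $Q_2$. The form $Q_1$ is positive definite in at least four variables, so it is irreducible. The form $Q_2$ is nonzero and changes sign under $J$, so $Q_1$ does not divide it. For a real linear map $B$ and a symmetric $2\times2$ matrix $V$, reduction modulo $Q_1$ now gives

$$\langle Q(y),By\rangle\equiv0\ \Rightarrow\ B=0,\qquad
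\langle Q(y),VQ(y)\rangle\equiv0\ \Rightarrow\ V=0. \tag{6}$$

Let $\phi_\eta$ be the Gaussian density. For $u\ne0$ and a polynomial $\psi$ in the real coordinates of $(\zeta,u)$, define

$$I_\eta[\psi](u)=\int_{\mathbb C}\psi(\zeta,u)\phi_\eta(\zeta u)\,d\zeta,\qquad
\Phi_\eta(u)=\min_\zeta\langle\zeta u-\mu,\Sigma^{-1}(\zeta u-\mu)\rangle.$$

The shape density at $u=(1,y)$ is $I_\eta[|\zeta|^{2r-2}]$. Let $G$ be the Gram matrix of $(u,Ju)$ with respect to $\Sigma^{-1}$, and let $w=(\langle u,\Sigma^{-1}\mu\rangle,\langle Ju,\Sigma^{-1}\mu\rangle)$. Completing the square gives

$$I_\eta[\psi](u)=C_\eta(\det G)^{-1/2}e^{-\Phi_\eta(u)/2}\,\mathbb E\psi(\zeta,u),\qquad \zeta\sim N(G^{-1}w,G^{-1}). \tag{7}$$

Both $\Phi_\eta$ and the last expectation are rational in $u$. Also, $\Phi_\eta$ is nonnegative and vanishes exactly on $\mathbb C\mu$.

**Lemma 1.**

*(a) If a finite sum $\sum_jI_{\eta_j}[\psi_j]$ vanishes identically, so does the sum over each class of indices with the same $\Phi_{\eta_j}$.*

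*(b) If $\eta$ is noncircular and $\Phi_{\eta'}=\Phi_\eta$, then $\eta'=c\cdot\eta$ for some $c\ne0$.*

*(c) Let $\eta$ be noncircular. Then $I_\eta[\zeta^2|\zeta|^{2r-6}]\not\equiv0$. If a real polynomial $T$ of degree at most two satisfies $I_\eta[T(\zeta u)|\zeta|^{2r-2}]\equiv0$, then $T$ is a directional derivative of $c\mapsto\log\phi_{c\cdot\eta}$ at $c=1$.*

*Proof.* (a) Distinct functions $\Phi_{\eta_j}$ have nonconstant differences, because each has minimum zero. Restrict (7) to a generic real affine line. Exponentials of rational functions with nonconstant differences are linearly independent over the algebraic functions. To recall why, divide a shortest relation by one of its terms and differentiate. Minimality forces the exponential of a nonconstant rational function to be algebraic. This is impossible, because it has an essential singularity on the Riemann sphere.

(b) The zero sets agree, so we can rescale both pairs to have mean $e_1$. The map $x\mapsto x_\perp-yx_1$ has kernel $\mathbb C(1,y)$. Hence

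$$\Phi_\eta(1,y)=\langle y,\operatorname{Cov}(Z-y\xi)^{-1}y\rangle.$$

Its quadratic term at zero is $\langle y,S^{-1}y\rangle$, and its cubic term is $2\langle Q(y),\Sigma_{\xi Z}S^{-1}y\rangle$. Its quartic term is $-\langle Q(y),\Sigma_{\xi\xi}Q(y)\rangle$ plus an expression determined by $S$ and $\Sigma_{\xi Z}$. By (6), these terms successively determine the three blocks of $\Sigma$.

(c) Let the $2r$ real coordinates of $u$ take complex values. The ring $\mathcal R=\mathbb C[u]/(G_{11})$ is a unique factorization domain, because $G_{11}$ is a nondegenerate quadratic form in at least five variables. This is the Klein–Nagata theorem; see Hartshorne (1977, Exercise II.6.5). We claim that $G_{12}$ is squarefree in $\mathcal R$ and coprime to $G_{22}w_1$.

Put $B=(\Sigma^{-1}J-J\Sigma^{-1})/2$. Then

$$G_{12}=\langle u,Bu\rangle,\qquad G_{22}-G_{11}=-2\langle u,JBu\rangle.$$

The matrix $B$ is nonzero and symmetric, and it anticommutes with $J$. It has equally many positive and negative eigenvalues, so $B-\lambda\Sigma^{-1}$ has rank at least $r\ge3$ whenever $\lambda\ne0$. Thus $G_{12}$ can factor in the graded ring $\mathcal R$ only if $B$ has rank two.

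Suppose that $G_{12}$ is irreducible. It cannot divide the nonzero linear form $w_1$. If it divides $G_{22}$, then $G_{22}=\alpha G_{11}+\lambda G_{12}$ for real $\alpha,\lambda$. Adding the same identity at $Ju$ gives $\alpha=1$. Then $(2J+\lambda I)B=0$, which is impossible.

Suppose instead that $B$ has rank two. Its range is a complex line $U$. For a suitable $v\in U$, the forms $\ell_1=\langle v,\cdot\rangle$ and $\ell_2=\langle Jv,\cdot\rangle$ satisfy

$$G_{12}=\ell_1\ell_2,\qquad G_{22}-G_{11}=\pm(\ell_1^2-\ell_2^2).$$

They are nonassociate primes, and neither divides $G_{22}$. If one divides $w_1$, then $\Sigma^{-1}\mu\in U$, and also $\Sigma^{-1}J\mu=J\Sigma^{-1}\mu+2B\mu\in U$. The symmetric matrix $\Sigma B\Sigma=(J\Sigma-\Sigma J)/2$ then has range $\mathbb C\mu$, so it vanishes on $(\mathbb C\mu)^\perp$. This contradicts noncircularity and proves the claim.

Now suppose that $I_\eta[\psi]\equiv0$. Let $\psi$ have degree $j$ in $\zeta$, with leading homogeneous part $\psi_j$. The polynomial $(\det G)^j\mathbb E\psi(\zeta,u)$ vanishes identically. On $\{\det G=0\}$ it equals $\psi_j(\operatorname{adj}(G)w,u)$, since every other term of the Gaussian moment has a smaller power of $\det G$ in its denominator. On $\{G_{11}=G_{12}=0\}$ we have $\operatorname{adj}(G)w=(G_{22}w_1,0)$.

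Therefore $G_{22}w_1T_{\rm top}$ vanishes on this last set. Here $T_{\rm top}=1$ in the first assertion of (c), and $T_{\rm top}$ is the leading homogeneous part of $T\ne0$ in the second. The Nullstellensatz and the claim show that $G_{12}$ divides $T_{\rm top}$ in $\mathcal R$. This is impossible in degrees zero and one, which proves the first assertion. In degree two it gives $T_{\rm top}\in\operatorname{span}(G_{11},G_{12})$, so the solutions $T$ form a space of dimension at most two. Scaling and rotation already supply two independent solutions. ∎

### S.2 A bound uniform in the signal-to-noise ratio

The next proof uses the sequential method of Chen (1995) and Ho and Nguyen (2015), with a separate limit for $\rho\to\infty$.

**Lemma 2.** *Fix $r\ge5$ and $\pi_*>0$, and let $\rho\ge1$. Consider two $M$-component mixtures $\sum\pi_mP_{\eta_m}$ and $\sum\pi'_mP_{\eta'_m}$ of shapes in $\mathbb C^r$, at total variation distance $\delta$. Assume that all means have norms in $[\rho/K,K\rho]$ and all covariance eigenvalues lie in $[1/K,K+K^2]$. Assume that the unprimed mixture satisfies (C2), (C4) and $\pi_m\ge\pi_*$.*

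*For sufficiently small $\delta$, the following statements hold after relabeling, with $c_m=\|\mu_m\|^2/(\mu_m^*\mu'_m)$. The threshold and the constants depend only on $M,K,r,\pi_*$.*

*(a) The quantities $\nu_m=c_m\mu'_m-\mu_m$ and $H_m=D_m(c_m\cdot\Sigma'_m-\Sigma_m)D_m$ satisfy*

$$\varepsilon:=\sum_m\big(|\pi'_m-\pi_m|+\|\nu_m\|+\|H_m\|\big)\le C\delta.$$

*(b) There is a function $\chi$ with $\chi(cx)=\bar c^{-2}\chi(x)$ and $|\chi(x)|\le C\rho^2/\|x\|^2$ such that*

$$\mathbb E_{\eta_m}\chi(X)=1_{\{m=1\}},\qquad \mathbb E_{c_m\cdot\eta'_m}\chi(X)=1_{\{m=1\}}+O(\delta).$$

*Proof.* It suffices to show that every sequence of pairs with $\delta\to0$ has a subsequence on which both conclusions hold with a fixed constant. We pass to subsequences freely. Note that $\nu_m\perp\mathbb C\mu_m$, and that $|c_m|\asymp1$ once $\varepsilon\le1$.

Since $2r\ge10$, splitting the Gaussian integral at $\|x\|=\|\mu\|/2$ gives

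$$\mathbb E(\rho/\|X\|)^9\le C \tag{8}$$

whenever $\|\mu\|\asymp\rho$ and the covariance eigenvalues are of order one.

*Case 1: $\rho$ is bounded.* All parameters converge, and the limiting mixtures agree. By (C2), the $M$ unprimed functions $\Phi$ are distinct. Lemma 1(a) pairs each with at least one primed component, and hence with exactly one, of the same weight. Lemma 1(b) gives $\varepsilon\to0$. Replace $\eta'_m$ by $c_m\cdot\eta'_m$.

Suppose that $\varepsilon>0$ and $\delta/\varepsilon\to0$. The parameter increments divided by $\varepsilon$ have a nonzero limit $(\dot\pi_m,\dot\mu_m,\dot\Sigma_m)_m$, with $\dot\mu_m\perp\mathbb C\mu_m$. Gaussian densities are continuously differentiable in $L^1$, so

$$\sum_mI_{\eta_m}[T_m(\zeta u)|\zeta|^{2r-2}]\equiv0.$$

Here $T_m$ is $\dot\pi_m$ plus $\pi_m$ times the Gaussian score in the direction $(\dot\mu_m,\dot\Sigma_m)$. By Lemma 1(a) and (c), $\dot\pi_m=0$ and this direction is tangent to the orbit $c\cdot\eta_m$. Orthogonality to $\mathbb C\mu_m$ makes it zero. This contradiction proves (a).

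For $\chi(x)=\bar x_1^{-2}f(x_\perp/x_1)$ with $f\in C_c^\infty$,

$$\mathbb E_\eta\chi=\int f(y)\,I_\eta[\zeta^2|\zeta|^{2r-6}](1,y)\,dy.$$

By Lemma 1(a) and (c), these $M$ functionals are linearly independent at the limit. Choose $M$ functions $f$ whose limiting matrix of expectations is invertible. A linear combination with bounded coefficients has the required unprimed expectations along the sequence. By (8) and Cauchy–Schwarz applied to the Gaussian score, its expectation is Lipschitz in $\eta$. This proves (b).

*Case 2: $\rho\to\infty$.* For each $m$, use unitary coordinates with $\mu_m=\|\mu_m\|e_1$, and the chart

$$y(x)=\|\mu_m\|x_\perp/x_1.$$

Call a component with mean $\mu$ *near* if $y(\mu)$ stays bounded. For such a component, $y(\mu+w)\to y_0+\omega w_\perp$ locally in $C^2$, for some $y_0$ and some complex $\omega\ne0$. For every other component, $y(\mu+w)\to\infty$ locally uniformly in $w$.

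Thus the two laws of $y(X)$ converge vaguely to the same Gaussian mixture, of mass at most one. Its unprimed components have distinct means by (C2), and component $m$ has limit $N(0,S)$. By linear independence of Gaussian densities, the primed components with this limit have total limiting weight $\lim\pi_m>0$. These $M$ sets of primed components are disjoint by (C2), so they are singletons. The weights, means and tangent covariance blocks therefore match in the limit. The other blocks of $H_m$ are $O(1/\rho)$, so $\varepsilon\to0$. Again replace $\eta'_m$ by $c_m\cdot\eta'_m$.

For $f\in C_c^\infty$ and $j\in\{0,2\}$, put $F(x)=f(y(x))(\|\mu_m\|/\bar x_1)^j$. This function is smooth away from zero, and its derivatives of order $s\le2$ are bounded by $C_f(\rho/\|x\|)^{s+j}$. These singularities are integrable. Gaussian interpolation therefore gives

$$\mathbb E_{\eta'_l}F-\mathbb E_{\eta_l}F=\int_0^1\mathbb E\Big[\partial_{\nu_l}F(X_t)+\tfrac12\operatorname{tr}\{(\Sigma'_l-\Sigma_l)\nabla^2F(X_t)\}\Big]dt, \tag{9}$$

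where $X_t$ is Gaussian with parameter $(1-t)\eta_l+t\eta'_l$.

Write $X_t=\mu_l+w$. By the definition of $D_l$, the trace in (9) is the contraction of $H_l$ with the Hessian at zero, in $(a,v)\in\mathbb C\times(\mathbb C\mu_l)^\perp$, of

$$F(\mu_l+w+a\mu_l+v)=(1+\bar a)^{-j}F\Big(\mu_l+\frac{w+v}{1+a}\Big). \tag{10}$$

The equality follows from homogeneity. It shows that the integrand in (9) is at most

$$C_f\,\varepsilon\,(1+\|w\|)^2(1+\rho/\|X_t\|)^4.$$

After division by $\varepsilon$, this bound is uniformly integrable by (8). In particular, (9) is $O(\varepsilon)$ for fixed $f$.

Suppose that $\varepsilon>0$ and $\delta/\varepsilon\to0$. Let $(\dot\pi_l,\dot\nu_l,\dot H_l)_l\ne0$ be the limit of $(\pi'_l-\pi_l,\nu_l,H_l)_l/\varepsilon$. Take $j=0$, divide the difference of the two mixture expectations by $\varepsilon$, and pass to the limit using (9) and (10). Integration by parts yields

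$$\sum_{l\ {\rm near}}\int f(y)\,T_l(y)\phi_l(y)\,dy=0\qquad\text{for all }f\in C_c^\infty,$$

where the $T_l$ are polynomials and the $\phi_l$ are the distinct limiting Gaussian densities. The independence of exponentials used in Lemma 1(a) gives $T_m=0$.

For $l=m$, (10) tends to $f\{(w_\perp+v)/(1+a)\}$, whose argument has first-order increment $v-aw_\perp$. Consequently the contributions of $\dot H_{aa}$, $\dot H_{av}$, $\dot H_{vv}$, $\dot\nu_m$ and $\dot\pi_m$ to $T_m/\pi_m$ have degrees at most $4,3,2,1,0$, respectively. Their terms of those degrees are

$$\tfrac12\langle Q,\dot H_{aa}Q\rangle,\quad
-\langle Q,\dot H_{av}S^{-1}y\rangle,\quad
\tfrac12\langle S^{-1}y,\dot H_{vv}S^{-1}y\rangle,\quad
\langle\dot\nu_m,S^{-1}y\rangle,\quad \dot\pi_m/\pi_m.$$

By (6), the five quantities vanish in turn. Since $m$ was arbitrary, this is a contradiction, and (a) follows.

For (b), take $j=2$. In chart $m$, choose $f$ with $\int f\phi_l=1_{\{l=m\}}$ for all near $l$. The expectation of $F$ tends to $\bar\omega_l^2\int f\phi_l$ for near $l$, with $\omega_m=1$, and to zero for the other components. The resulting $M\times M$ matrix tends to the identity. Take a linear combination as in Case 1, and use the $O(\varepsilon)$ bound on (9). ∎

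### S.3 Proof of Theorem 1

We may assume that $\delta=h(\theta',\theta_0)$ is below a small constant.

**Step 1: Reduction to bounded dimension.** Projection onto a space chosen from both parameters is also used by Doss et al. (2023) and Bui (2026). Here the projection must be complex linear, so that it acts on shapes.

Let $E$ be the complex span of all primed and unprimed means, all loading columns, and the $a_m$ in (C4). For every pair with $\mu_m^*\mu'_l\ne0$, also include an eigenvector of largest absolute eigenvalue of

$$D_m(c_{ml}\cdot\Sigma'_l-\Sigma_m)D_m,\qquad c_{ml}=\|\mu_m\|^2/(\mu_m^*\mu'_l).$$

Enlarge $E$ to dimension at least five, as (C3) permits. Its dimension is at most $C$.

Let $V$ be the projection of $X$ onto $E$. Then $[V]$ is a function of $[X]$. Its marginal law is a mixture with weights $\bar\pi_m=\mathbb E\pi_m(z)\ge c$, so Lemma 2 applies. The projection commutes with $D_m$ and with complex scalars, and it retains the chosen eigenvectors. Thus, in the full space,

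$$\|c_m\mu'_m-\mu_m\|+\|D_m(c_m\cdot\Sigma'_m-\Sigma_m)D_m\|\le C\delta,\qquad |c_m|\asymp1. \tag{11}$$

Let $\mathcal G$ be the event that all primed and unprimed log odds $z^T(\beta_m-\beta_l)$ are bounded in absolute value by a large constant. Let $h_z$ be the conditional Hellinger distance. For $z\in\mathcal G$ and small $h_z$, Lemma 2 gives $\|\pi'(z)-\pi(z)\|\le Ch_z$, and (C2) forces the labeling to agree with (11). For other values of $h_z$ this bound is trivial.

On $\mathcal G$, log odds are Lipschitz functions of the weights. For $v=(\beta'_m-\beta'_l)-(\beta_m-\beta_l)$, condition (2) therefore gives

$$C\delta^2\ge\mathbb E[(z^Tv)^21_{\mathcal G}]\ge\|v\|^2\{K^{-1}-C\,\mathbb P(\mathcal G^c)^{1/2}\}\ge\|v\|^2/(2K).$$

**Step 2: Separation of loadings and noise.** Fix $m$ and omit its index from $\mu$, $\Lambda$ and $D$. Put $\tilde\Lambda=c_m\Lambda'_m$ and $B=c_m\cdot\Omega'-\Omega$. The matrix $B$ is block diagonal, with one $2\times2$ block per landmark. By (11),

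$$|\langle x,(B+\tilde\Lambda\tilde\Lambda^T-\Lambda\Lambda^T)y\rangle|\le C\delta\|x\|\|y\|\qquad(x,y\perp\mathbb C\mu). \tag{12}$$

Hence $B\preceq C\delta I$ on a subspace of codimension at most $q+2$, and $B\succeq-C\delta I$ on another such subspace. All its blocks therefore have norm at most $C\delta$, apart from those in a set $\mathcal J$ of at most $2q+4$ landmarks.

By (C3), there is a $p\times q$ matrix $Y$ supported off $\mathcal J$, with $\|Y\|\le C$, columns orthogonal to $\mathbb C\mu$, and $\Lambda^TY=I$. Likewise, a unit vector $x$ supported on $\mathcal J$ can be extended off $\mathcal J$ to a vector $\tilde x$ of bounded norm that is orthogonal to $\mathbb C\mu$ and to the columns of $\Lambda$.

Applying (12) to $(Y,Y)$ gives $\tilde\Lambda^TY=R+O(\delta)$ for an orthogonal matrix $R$. Applying it to $(Y,\tilde x)$ gives $\tilde\Lambda^T\tilde x=O(\delta)$. Applying it to $(\tilde x,\tilde x)$ then gives $\langle x,Bx\rangle=O(\delta)$. Thus $\|B\|\le C\delta$.

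It follows that $D(\tilde\Lambda\tilde\Lambda^T-\Lambda\Lambda^T)D=O(\delta)$. Multiplying on the right by $Y$ and using $DY=Y$, we obtain $\|D(\tilde\Lambda R-\Lambda)\|_F\le C\delta$.

**Step 3: Frobenius error of $\Omega$.** Multiply every primed component by $c_1$. This preserves the shape law. We may therefore assume that $c_1=1$ and $\|\Omega'-\Omega\|\le C\delta$, with $\Omega'$ block diagonal.

Let $F$ be the orthogonal complement of the complex span of $E$, $\Omega E$ and $\Omega'E$. Its codimension is bounded. If $F=\{0\}$, the operator bound suffices. Otherwise, let $Z$ be the projection of $X$ onto $F$. Under either parameter, $Z$ is centered Gaussian and independent of $V$. Its covariances $S,S'$ are the compressions of $\Omega,\Omega'$ to $F$.

For symmetric $A$, put $A^\pm=(A\pm JAJ^T)/2$. These parts are orthogonal in the Frobenius inner product, and

$$c\cdot A=|c|^2A^++c^2A^-. \tag{13}$$

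Write $\mathfrak m(A)=\mathbb EZ^*AZ$ and $\mathfrak m'(A)=\mathbb E'Z^*AZ$. If $A=A^+$, then $\mathfrak m(A)=\operatorname{tr}(AS^+)$. The matrices with $A=A^-$ form a complex vector space, on which $\mathfrak m(A)$ is the Hermitian Frobenius product with $S^-$.

We apply (5) to three shape statistics. Their second moments are controlled by independence and (8). Also, the expectations of $(\rho/\|V\|)^2$ and $(\rho/\|V\|)^4$ are bounded below.

First, take $A=A^+$ with $\|A\|_F=1$ and $\mathfrak m(A)=0$. The statistic $\rho^2Z^*AZ/\|V\|^2$ gives $|\mathfrak m'(A)|\le C\delta(1+|\mathfrak m'(A)|)$. Therefore

$$S'^+=\alpha S^++O_F(\delta),\qquad \alpha=\frac{\operatorname{tr}(S'^+S^+)}{\|S^+\|_F^2}=1+O(\delta),$$

where the last estimate uses the operator bound.

Second, take $A=A^-$ with $\|A\|_F=1$. With $\chi$ from Lemma 2, the product $\chi(V)Z^*AZ$ depends only on shape. Since $\mathbb E\chi(V)=\bar\pi_1$ and $\mathbb E'\chi(V)=\bar\pi_1+O(\delta)$, we obtain

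$$|\mathfrak m'(A)-\mathfrak m(A)|\le C\delta(1+|\mathfrak m(A)|). \tag{14}$$

Put $\sigma=\|S^-\|_F$. If $\sigma\le1$, then (14) gives $S'^-=S^-+O_F(\delta)$, and so $S'=\alpha S+O_F(\delta)$.

Suppose that $\sigma>1$. Let $\gamma S^-$ be the orthogonal projection of $S'^-$ onto $\mathbb CS^-$. Applying (14) to matrices orthogonal to $\mathbb CS^-$, and then to $S^-/\sigma$, gives

$$S'^-=\gamma S^-+O_F(\delta),\qquad \gamma=1+O(\delta).$$

A third statistic compares $|\gamma|$ with $\alpha$ more precisely. Let $U_\pm=Z^*S^\pm Z/\|S^\pm\|_F^2$. Their unprimed means are one, and their primed means are $\alpha$ and $\bar\gamma$. Since $\|S^+\|_F\ge\sigma$, their centered $L^4$ norms are $O(1/\sigma)$ under both laws. Their variances change by $O(\delta/\sigma^2)$ between the two laws, by the formula $\operatorname{Var}\langle Z,AZ\rangle=2\operatorname{tr}(ASAS)$ and the operator bound.

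Put $W=|U_-|^2-\tau U_+^2$, where $\tau=\mathbb E|U_-|^2/\mathbb EU_+^2\le C$. Then

$$\mathbb EW=0,\qquad \mathbb E'W=|\gamma|^2-\alpha^2+O(\delta/\sigma^2),$$

and both variances of $W$ are $O(\sigma^{-2})$. Applying (5) to $(\rho/\|V\|)^4W$ gives $|\mathbb E'W|\le C\delta(\sigma^{-1}+|\mathbb E'W|)$. Hence $\big||\gamma|-\alpha\big|\sigma\le C\delta$.

In either case, (13) gives $S'=c_*\cdot S+O_F(\delta)$ with $c_*=1+O(\delta)$: take $c_*^2=\alpha$ if $\sigma\le1$, and $c_*^2=\alpha\gamma/|\gamma|$ otherwise. The matrix $\Omega'-c_*\cdot\Omega$ has operator norm $O(\delta)$ and differs from its compression to $F$ by a matrix of bounded rank. Its Frobenius norm is therefore $O(\delta)$. This bounds the last remaining term of $\mathcal L$. ∎

### S.4 Two likelihood lemmas

An *extended parameter* allows each component its own block diagonal $\Omega_m$, with eigenvalues in $[1/(2K),2K]$. A *cell of radius $\tau$* is a set of extended parameters within Euclidean distance $\tau$ of a center $\vartheta$. We also require their differences from $\vartheta$ in $\beta_m$, $\Lambda_m$ and $\Omega_m$ to have operator norm at most a small constant $\varepsilon_0$. Write $\mathbb E_0$ for expectation under $\theta_0$, and $L_0=L(\theta_0)$.

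**Lemma 3.** *Let $\mathcal B$ be such a cell, with at most $M$ components. Let $\mathcal A$ be the affinity between the one-observation laws at its center and at $\theta_0$. For every $n$,*

$$\mathbb E_0\sup_{\vartheta'\in\mathcal B}\{L(\vartheta')/L_0\}^{2/3}\le\exp(Cp_n+Cn\tau^2)\,\mathcal A^{2n/3}.$$

*Proof.* Consider the complete data $(z,m,b,X)$ under $\vartheta$, and put $e=X-\mu_m-\Lambda_mb$. The log likelihood ratios for $m$ given $z$, and for $X$ given $(m,b)$, have nonpositive conditional means. Centering them can only increase their sum. The complete-data log ratio for one observation is thus at most

$$\sum_l\{1_{\{m=l\}}-\pi_l(z)\}z^T\gamma_l+\langle v_m+B_mb,e\rangle+\langle e,A_me\rangle-\operatorname{tr}(A_m\Omega_m), \tag{15}$$

where

$$\gamma_l=\beta'_l-\beta_l,\quad v_m=\Omega_m'^{-1}(\mu'_m-\mu_m),\quad B_m=\Omega_m'^{-1}(\Lambda'_m-\Lambda_m),\quad A_m=\tfrac12(\Omega_m^{-1}-\Omega_m'^{-1}).$$

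Expression (15) is linear in $(\gamma,v,B,A)$. These coefficients lie in a symmetric convex body of dimension at most $Cp_n$, defined by a Euclidean bound $C\tau$ and by operator bounds $C\varepsilon_0$ on $\gamma_l,B_m,A_m$.

At each point of this body, the exponential of four times (15) has expectation at most $e^{C\tau^2}$, provided $\varepsilon_0$ is small. For the Gaussian part, this is the moment generating function bound stated above. For the label part, Hoeffding's lemma gives the conditional bound $\exp\{C\sum_l(z^T\gamma_l)^2\}$, to which we apply (2) and the inequalities of Hölder and Jensen.

The supremum of a linear function on the body is at most twice its maximum on a $1/2$-net in the body's own norm. Such a net has at most $5^{Cp_n}$ points. Also, the observed likelihood ratio is the conditional expectation of the complete-data ratio. With $L^*=\sup_{\mathcal B}L$, Jensen's inequality therefore gives

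$$\mathbb E_\vartheta\{L^*/L(\vartheta)\}^2\le\exp(Cp_n+Cn\tau^2).$$

Finally, Hölder's inequality with exponents $3$ and $3/2$ gives

$$\mathbb E_0(L^*/L_0)^{2/3}\le\big[\mathbb E_\vartheta\{L^*/L(\vartheta)\}^2\big]^{1/3}\mathcal A^{2n/3}.\qquad∎$$

To measure how far a single component is from the truth, define

$$\mathcal V=\{\alpha\Omega^++\gamma\Omega^-:\ \alpha\in\mathbb R,\ \gamma\in\mathbb C,\ |\alpha|,|\gamma|\le8K^2\}.$$

For a component $(\mu',\Lambda',\Omega')$ satisfying (C1), put

$$s=\max\Big\{\min_l\operatorname{dist}(\mu',\mathbb C\mu_l),\ \operatorname{dist}_F(\Omega',\mathcal V)\Big\}.$$

**Lemma 4.**

*(a) For $s_0\ge1$ and $0<\varepsilon\le\varepsilon_0$, any set of components with $s\le s_0$ is covered by $e^{C_\varepsilon p}$ cells of radius $\varepsilon s_0$, with centers in that set.*

*(b) The affinity between such a component and the true model is at most $Ce^{-cs^2}$.*

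*Proof.* (a) Write $\mu'$ as a bounded complex multiple of some $\mu_l$, plus a vector of norm at most $s_0$. Write $\Omega'$ as a point of $\mathcal V$, plus a block diagonal matrix of Frobenius norm at most $s_0$. The bounded-dimensional parts need $(C\rho p/\varepsilon)^C$ grid points. The remainders, the loadings, and an additional entrywise grid on $\Omega'$ need $(C/\varepsilon)^{Cp}$ points. Take the common refinement and use $\rho\le e^p$.

(b) We may assume that $s$ is large. Since the square root is subadditive, it suffices to test the component against each true component $l$ with errors at most $Ce^{-cs^2}$.

Suppose that the mean term attains the maximum defining $s$. The angle between the two mean lines is at least $s/(K\rho)$. Project onto their complex span. Except with probability $Ce^{-cs^2}$, the projected noise has norm at most $s/(8K^2)$, and so changes the angle by at most $s/(4K\rho)$. Choosing the nearer mean line gives the test.

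Suppose that the covariance term attains the maximum. Then $s^2\le Cp$. Take the residual of $\Omega'$ from its projection onto the convex set $\mathcal V$. One of its two parts, $A=A^+$ or $A=A^-$, satisfies $s^2/2\le\|A\|_F^2\le s^2$ and $\|A\|\le C$. Let $\mathfrak m,\mathfrak m'$ be the means of $e^*Ae$ under $\Omega,\Omega'$. The optimality condition for convex projection gives

$$|\mathfrak m'|\ge\operatorname{tr}(A\Omega')=\|A\|_F^2+8K^2|\mathfrak m|.$$

Let $Z$ be the projection of $X$ off the complex span of the means and loadings of the two components. The two means of $Z^*AZ$ differ from $\mathfrak m,\mathfrak m'$ by $O(1)$. By the Hanson–Wright inequality, outside an event of probability $Ce^{-cs^2}$, the value of $Z^*AZ$ is within $s^2/(64K^2)$ of the corresponding one of $\mathfrak m,\mathfrak m'$, and $1/(4K)\le\|Z\|^2/p\le2K$.

The shape statistic $p|Z^*AZ|/\|Z\|^2$ is then at most $4K|\mathfrak m|+s^2/(16K)$ under the true component. Under the other component it is at least $4K|\mathfrak m|+s^2/(8K)$. This gives the test. ∎

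### S.5 Proof of Theorem 2

Write $h=h(\theta',\theta_0)$ and $g_0=g_{\theta_0}$, and fix a sufficiently small constant $\delta_0>0$. By Theorem 1 and (C2), any parameter with two equal means has $h\ge\delta_0$.

**Step 1: The region $h\le\delta_0$.** We use local coverings, following Le Cam (1973) and Birgé (1983). Suppose that $h\le\delta\le\delta_0$. After relabeling as in Theorem 1, replace each component by

$$(c_m\mu'_m,\ c_m\Lambda'_mR_m,\ c_m\cdot\Omega').$$

This gives an extended parameter with the same likelihood. Its difference from $\theta_0$ is the sum of a vector of norm at most $C\delta$ and a vector of norm at most $C\rho\sqrt p\,\delta$ in a fixed space of dimension at most $M(2q+3)$. That space consists of loadings with columns in $\mathbb C\mu_m$ and noise matrices in $\operatorname{span}\mathcal V$. For the noise matrices, the assertion follows from (13) and

$$c_m\cdot\Omega'-\Omega=(c_m/c_0)\cdot(c_0\cdot\Omega'-\Omega)+\{(c_m/c_0)\cdot\Omega-\Omega\}.$$

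Since $\rho\le e^p$, every subset of this region is covered by $e^{C_\varepsilon p_n}$ cells of radius $\varepsilon\delta$, with centers in the subset. For a small constant $\varepsilon$, Lemma 3 gives

$$\mathbb E_0\sup_{\delta/2<h\le\delta}(L/L_0)^{2/3}\le e^{Cp_n-cn\delta^2}. \tag{16}$$

If $n\delta^2\le1$, it also gives the bound $e^{Cp_n}$ over the whole ball $h\le\delta$.

**Step 2: The region $h\ge\delta_0$.** Call a component *remote* if $s>s_*$, where the large constant $s_*$ will be chosen below. Apply Lemmas 3 and 4 on dyadic shells in $s$, with cell radii a sufficiently small multiple of $s$. For every $j\ge1$, summing over the shells gives

$$\mathbb E_0\sup_{\eta'\ {\rm remote}}\prod_{i\le j}\left\{\frac{f_{\eta'}(u_i)}{g_0(u_i\mid z_i)}\right\}^{2/3}\le e^{Cp_n}a_*^j,\qquad a_*=\sum_{v\ge0}Ce^{-c4^vs_*^2}. \tag{17}$$

Here $a_*\to0$ as $s_*\to\infty$.

Let $\mathcal N$ consist of the parameters in $\Theta$ with $h\ge\delta_0$ and no remote component. By Lemma 4(a) and a net for $\beta$, it is covered by $e^{C(s_*)p_n}$ cells whose radius is a small multiple of $\delta_0$. Lemma 3 yields

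$$\mathbb E_0\sup_{\theta''\in\mathcal N}\prod_{i\le j}\left\{\frac{g_{\theta''}(u_i\mid z_i)}{g_0(u_i\mid z_i)}\right\}^{2/3}\le e^{C(s_*)p_n}(1-b_*)^j, \tag{18}$$

where $b_*>0$ does not depend on $s_*$.

Every $\theta'$ with $h\ge\delta_0$ satisfies

$$g_{\theta'}\le g_{\theta''}+\sum_{m\ {\rm remote}}f_{\eta'_m}$$

for some $\theta''\in\mathcal N$, with the first term omitted if all components are remote. If none is remote, take $\theta''=\theta'$. If only some are remote, replace them by copies of a nonremote component and keep $\beta'$. The result has two equal means, so it belongs to $\mathcal N$.

Expand the product over the sample by assigning each observation to one of these at most $M+1$ terms. Use subadditivity of $x\mapsto x^{2/3}$, and take the suprema separately on the resulting disjoint sets of observations. By independence, (17), (18) and the multinomial theorem,

$$\mathbb E_0\sup_{h\ge\delta_0}(L/L_0)^{2/3}\le e^{C(s_*)p_n}(1-b_*+Ma_*)^n.$$

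Choose $s_*$ so that $Ma_*\le b_*/2$. The right side is then at most $e^{Cp_n-cn}$.

**Step 3: Combination.** Use (16) at $\delta=2^{-v}\delta_0$ until $n\delta^2\le1$, and add the innermost ball and the region of Step 2. Since $h^2\le2$, a sufficiently small $c$ gives

$$\mathbb E_0\sup_{\theta'\in\Theta}e^{cnh^2}(L/L_0)^{2/3}\le e^{Cp_n}.$$

Markov's inequality proves (3). A penalized maximizer satisfies $\log\{L(\hat\theta)/L_0\}\ge-\mathrm{Pen}(\theta_0)$. Combining this with (3) and Theorem 1 proves (4). ∎

### S.6 Proof of Corollary 1

Let $\theta'\in\Theta_1$ have sufficiently small $h$, and take $c_0,c_m,R_m$ from Theorem 1. Comparing traces gives $|c_0|^2=1+O(h/\sqrt p)$, so we may take $|c_0|=1$.

Both $\Omega^-$ and $\Omega'^-$ are diagonal. By (13), the minimum of $\|c_0\cdot\Omega'-\Omega\|_F$ over the unit circle is therefore attained with $c_0^2=\pm1$. We may thus take $c_0\in\{1,i\}$.

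The operator bounds give $\|(c_m^2-c_0^2)\Omega'^-\|\le Ch$, and the anisotropic landmark gives $\|\Omega'^-\|\ge c$. Hence $c_m=\pm c_0+O(h)$. Since $\|\mu'_m\|+\|D_m^{-1}\|\le C\rho$,

$$\operatorname{dist}(\theta',\mathcal O)\le C\rho h.$$

Without the restriction on $h$, this bound holds with its left side truncated at one.

Put $\ell=\sqrt p(\lambda_1\bar\kappa+\lambda_2)$, and now let $h=h(\hat\theta,\theta_0)$. We claim that

$$\log\{L(\hat\theta)/L_0\}\ge-C\ell\rho h.$$

In case (a), the penalty is $C\ell$-Lipschitz. For small $h$, compare $\hat\theta$ with its nearest point in $\mathcal O$. For $h$ bounded below, use $\mathrm{Pen}(\theta_0)\le C\ell\rho$.

In case (b), (C1) and (C2) place $\mathcal O\setminus\mathcal O_0$ at distance at least $1/K$ from $\mathcal O_0$. The nearest point to $\hat\theta$ is therefore in $\mathcal O_0$. The penalty terms for null contrasts vanish there and are nonnegative at $\hat\theta$. The remaining terms are $C\ell$-Lipschitz, which proves the claim.

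By (3), $cnh^2\le C(p_n+t)+C\ell\rho h$. Solving for $h$ completes the proof. ∎

### S.7 Proof of Theorem 3

Start from the parameter in the hypothesis. Replace $(\mu_1,\beta_1)$ by $(\mu_1+v_1,\beta_1+v_2)$, where $v_1\perp\mathbb C\mu_1$ and $\|v\|\le\tau$. For $\tau$ below a small constant, the resulting $\theta_v$ belongs to $\Theta_{\rm reg}$.

The vectors $v$ range over a ball of dimension $D=p-2+d\asymp p_n$. This ball contains a $\tau/2$-separated set of at least $2^D$ points. Revealing the label and $X$ can only increase Kullback–Leibler divergence, so the pairwise divergences of the samples are at most $Cn\tau^2$.

Suppose that one parameter has loss at most $\varepsilon$ from both $\theta_v$ and $\theta_w$, where $\varepsilon$ is small. By (C2), the two labelings agree. Thus $\|v_2-w_2\|\le2\varepsilon$, and

$$\mu_1+w_1=\omega(\mu_1+v_1)+O(\varepsilon)$$

for a bounded complex $\omega$. Projection onto $\mathbb C\mu_1$ gives $|\omega-1|\le C\varepsilon$, so $\|v-w\|\le C\varepsilon$. An estimator with loss below $c\tau$ therefore identifies the point of the separated set.

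By Fano's inequality, the error probability of this identification is at least

$$1-\frac{Cn\tau^2+\log2}{D\log2}.$$

Condition (C3) ensures that $D\ge4$. Taking $\tau^2$ to be a sufficiently small multiple of $\min\{1,D/n\}$ makes the error probability at least $1/2$. ∎
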